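\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\km}{k_{\rm mean}}
\newcommand{\kd}{k_{\rm dist}}

\begin{document}

\title{Identifying the Mean of a Random Multi-Attribute Utility Function from Choices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributional utility preference robust optimization (DUPRO) ranks decisions by the mean of a normalized random additive utility function, and assumes that whole realizations of this function can be sampled. We ask whether the mean is determined by the decision maker's choices among sure alternatives, when each choice is made with a fresh realization. Suppose that there are at least three attributes, each with $n\ge3$ linear pieces and weight at most $\omega$. For $1/3<\omega\le1/2$, we show that the smallest menu size which identifies the mean is of order $\min\{n,\ \ln n+1/(1-2\omega)\}$, while the smallest size which identifies the distribution is of order $n$. The constants do not depend on the number of attributes. For $\omega>1/2$, menus of all sizes together fail to identify the mean, and the worst-case ambiguity which remains is of order $(2\omega-1)^2$. Pairwise comparisons are insufficient for every $\omega>1/3$. For general continuous utility functions and $1/3<\omega<1/2$, the ambiguity decays at least exponentially in the menu size but is positive for every finite size.
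\end{abstract}

\section{Introduction}

Preference robust optimization protects a decision against incomplete knowledge of the utility function of the decision maker (DM) \cite{AD,HM}. Hu, Zhang, Xu and Zhang \cite{HZXZ} extend it to a DM whose preference changes from one occasion to the next. In their DUPRO model the utility function $u(x;V)$ is additive, piecewise linear and normalized to $[0,1]$, and its vector $V$ of increments is random. The objective depends on the distribution of $V$ only through $\bE[V]$, and the ambiguity sets are built from a sample of $V$.

To obtain one sample point, all increments must be elicited before the DM's state changes. It is much easier to observe one choice per state, and both the shopping example and the market share study in \cite{HZXZ} start from data of this kind. Since the model needs only a mean, one might expect unlimited choice data to be enough. The following example shows that it need not be.

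\begin{example}\label{ex}
Three attributes take values in $[0,3]$. Over the three unit intervals, their utility functions increase linearly by $(\alpha,7,\beta)$, $(1,1,1)$ and $(1,1,1)$, all divided by the total $13+\alpha+\beta$. For Ann, $(\alpha,\beta)$ is $(1,1)$ or $(16,16)$ with equal probabilities. For Bob, it is $(1,16)$ or $(16,1)$ with equal probabilities.

If a menu contains an alternative with $x_1>2$, then no alternative with $x_1<1$ is chosen, and the choice does not depend on $\alpha$. Otherwise it does not depend on $\beta$. Hence Ann and Bob have the same choice probabilities on every menu. Yet the mean utilities of $(1,0,0)$ and $(0,3,3)$ are
\[
19/90<24/90\quad\text{for Ann},\qquad 17/60>12/60\quad\text{for Bob}.
\]
An analyst who maximizes mean utility should give them opposite advice.
\end{example}

For a deterministic DM the difficulty does not arise. Debreu \cite{De} shows that comparisons of sure alternatives determine an additive utility function up to origin and scale, and standard sequences of trade-offs construct it \cite{KLST}. Recent elicitation methods likewise estimate one true utility function, from exact \cite{WLX} or noisy \cite{CL} answers. Auriau et al.\ \cite{Au} identify two piecewise linear additive functions from answers which do not reveal who gave them.

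For random preferences, Fishburn \cite{Fi} observes that exchanging the lower parts of two rankings can leave all choice probabilities unchanged. Example~\ref{ex} adapts this device, and Turansick \cite{Tu} characterizes uniqueness on a finite set of alternatives. Positive results rely on additional structure. Gul and Pesendorfer \cite{GP} obtain uniqueness for expected utility over lotteries, and Lin \cite{Li} examines how far it extends beyond expected utility. Yang and Kopylov \cite{YK} assume quasi-linearity in money, and Allen and Rehbeck \cite{AR} identify average welfare when heterogeneity enters separably from the observed characteristics. Closest to our question, Ge et al.\ \cite{Ge} show that one pairwise comparison per realization identifies the mean of a random linear utility function, and that two identify its distribution. They assume that every direction is the difference of the feature vectors of two alternatives. In the DUPRO model with $M$ attributes and $n$ pieces, these differences form only a $2M$-parameter family in $\bR^{Mn}$, and no attribute has a scale common to all states.

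To our knowledge, identification of the mean in this model has not been studied. We allow arbitrary distributions, subject to an upper bound $\omega$ on the weight of each attribute. Our contributions are the following.
\begin{itemize}
\item For $1/3<\omega\le1/2$, we determine up to absolute constants the menu sizes needed for the mean and for the distribution (Theorem~\ref{thm1}). For fixed $\omega<1/2$ they are of orders $\ln n$ and $n$. The upper bounds come from simulating adaptive trade-off questions with choice probabilities, and using them to perform long division on a single indifference surface.
\item We show that $\omega=1/2$ is the exact threshold. Above it, the worst-case ambiguity left by all menus lies between $(2\omega-1)^2/8$ and $4(2\omega-1)^2$ (Theorem~\ref{thm2}).
\item Without piecewise linearity, and for fixed $\omega\in(1/3,1/2)$, we show that menus of size $O(\ln(1/\epsilon))$ determine the mean utility to within $\epsilon$, and that no finite size determines it exactly (Theorem~\ref{thm3}).
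\end{itemize}

Section~\ref{sec2} sets up the model. Section~\ref{sec3} shows what choice probabilities reveal, and Section~\ref{sec4} constructs distributions which they cannot distinguish. Section~\ref{sec5} proves the three theorems, and Section~\ref{sec6} discusses what remains open.

\section{Random additive utility functions and choice data}\label{sec2}

There are $M\ge3$ attributes, each with $n\ge3$ linear pieces. After a piecewise linear change of each coordinate, the breakpoints are $0,1,\dots,n$. The set of alternatives is $X=[0,n]^M$, with worst element $0$ and best element $b=n\one$, where $\one=(1,\dots,1)$. For $v\in\bR^{Mn}$ put
\[
f_{m,i}(x):=\min\{(x_m-i+1)^+,1\},\qquad u(x;v):=v^Tf(x)=\sum_{m=1}^M u_m(x_m;v),
\]
where $u_m$ collects the terms of attribute $m$. We omit $v$ when it is clear. Let $e\in\bR^{Mn}$ be the vector of ones and $e^{m,i}$ the unit vectors. The \emph{weight} of attribute $m$ is $W_m(v):=\sum_iv_{m,i}$. Strictly increasing normalized utility functions correspond to
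\[
\cV:=\{v>0: e^Tv=1\},\qquad\text{and we let}\qquad \cV_\omega:=\{v\in\cV: W_m(v)\le\omega\ \text{for all } m\}.
\]

A \emph{menu} is a nonempty finite set $A\subset X$. If $V$ has distribution $P$, the choice probability of $z\in A$ is
\[
\rho_P(z,A):=P\big(u(z;V)\ge u(y;V)\ \text{for all } y\in A\big).
\]
This quantity can be recovered however the DM breaks ties. It equals $1$ for $z=b$, and otherwise it is the limit of the probability of choosing a slight improvement of $z$ offered in place of $z$. We write $P\sim_kQ$ if $\rho_P=\rho_Q$ on all menus of size at most $k$, where $k=\infty$ is allowed.

Let the true distribution $P$ be concentrated on $\cV_\omega$. Exact knowledge of these choice probabilities gives the ambiguity set
\[
\cP_{k,\omega}(P):=\{Q: Q(\cV_\omega)=1,\ Q\sim_kP\}
\]
and, for a compact feasible set $\mathfrak X\subset X$, the DUPRO problem
\begin{equation}\label{dupro}
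\max_{x\in\mathfrak X}\ \inf_{Q\in\cP_{k,\omega}(P)}\bE_Q[u(x;V)].
\end{equation}
We measure the remaining ambiguity by
\[
\Gamma(k,\omega):=\sup\big\{|\bE_P[u(x;V)]-\bE_Q[u(x;V)]|: x\in X,\ P(\cV_\omega)=Q(\cV_\omega)=1,\ P\sim_kQ\big\}.
\]
A solution of \eqref{dupro} loses at most $\Gamma(k,\omega)$ in true mean utility. Let $\km$ be the least $k$ with $\Gamma(k,\omega)=0$, that is, the least menu size which identifies $\bE[V]$. Let $\kd$ be the least $k$ for which $\cP_{k,\omega}(P)=\{P\}$ for every $P$ on $\cV_\omega$. Unless stated otherwise, the positive constants $c$, $C$ and those implicit in $O(\cdot)$ are absolute.

\section{Recovering utility values from choice probabilities}\label{sec3}

\subsection{Simulation of matching questions}

A \emph{path} is a continuous, injective and coordinatewise nondecreasing map $\gamma:[0,1]\to X$. Fix an alternative $z$, called the \emph{anchor}. A \emph{matching} along $\gamma$ asks for the point of the path which is indifferent to $z$. Formally, its answer $\tau(\gamma;v)$ is the minimizer over $t\in[0,1]$ of $|u(\gamma(t);v)-u(z;v)|$. For $v\in\cV$ the minimizer is unique, and so it is continuous in $\gamma$ under the uniform metric. One matching along a path from $0$ to $b$ through $y$ gives the sign of $u(y)-u(z)$.

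A \emph{procedure} has a fixed anchor and asks a sequence of matchings in a single state $v$, each path being a Borel function of the previous answers. We cannot run a procedure on our DM, but we can compute its statistics.

\begin{proposition}\label{sim}
Let $P\sim_{q+1}Q$ be distributions on $\cV$. The sequence of answers to any procedure with at most $q$ matchings has the same distribution under $P$ and $Q$.
\end{proposition}

\begin{proof}
We may assume that exactly $q$ matchings are asked. For $t>0$, we have $\tau(\gamma;v)\ge t$ if and only if $u(\gamma(t);v)\le u(z;v)$. For fixed paths $\gamma_1,\dots,\gamma_q$, it follows that
\[
P\big(\tau(\gamma_j;V)\ge t_j,\ j=1,\dots,q\big)=\rho_P\big(z,\{z\}\cup\{\gamma_j(t_j):t_j>0\}\big).
\]
This is the case $j=0$ of the following claim: the first $j$ answers of the procedure, together with the answers along any $q-j$ fixed paths, have the same joint distribution under $P$ and $Q$.

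Assume the claim for some $j<q$. The next path is a Borel function of the first $j$ answers. If this function takes countably many values, we split according to its value and apply the claim for $j$ with that value as one of the fixed paths. This gives the claim for $j+1$. In general the function is a pointwise limit of countably valued Borel functions, because the space of paths is separable. Continuity of $\tau(\cdot;v)$ and dominated convergence, applied to bounded continuous test functions, complete the induction.
\end{proof}

The anchor cannot change during a procedure, so each procedure sees only one indifference surface.

\subsection{Arithmetic on an indifference surface}

An \emph{$N$-chain} is a path from $0$ to $b$ made of at most $N$ line segments, each contained in a unit cube of the grid. Every $u(\cdot;v)$ is affine on these segments. Each $x\in X$ lies on the $2n$-chain with vertices $\min\{x,i\one\}$, $i=0,\dots,n$, followed by $\max\{x,i\one\}$, $i=1,\dots,n$.

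Fix an $N$-chain and a partition of the attributes into nonempty groups $G_1,G_2,G_3$. Write $x_G$ for $x$ with the coordinates outside $G$ set to zero. \emph{Axis $j$} is the image of the chain under $x\mapsto x_{G_j}$. Take an anchor $z\ne0$ on axis 1 and discard the part of that axis above $z$. A \emph{mark} is a point $p$ on an axis. Its \emph{value} is $u(p)$ on axes 2 and 3, and $u(z)-u(p)$ on axis 1. The values on axis $j$ fill an interval $[0,L_j]$. A procedure sees the positions of marks, and hence their order on each axis, but it does not see their values.

Marks $p_1,p_2,p_3$ on the three axes, with values $s_1,s_2,s_3$, satisfy
\[
u(p_1+p_2+p_3)-u(z)=s_2+s_3-s_1 .
\]
Holding two marks fixed and moving the third, one matching therefore produces a mark on axis 1, 2 or 3 of value
\begin{equation}\label{ops}
\min\{s_2+s_3,L_1\},\qquad\min\{(s_1-s_3)^+,L_2\},\qquad\min\{(s_1-s_2)^+,L_3\},
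\end{equation}
respectively. Suppose that $L_1\ge L_2\ge L_3$. Taking one input to be zero, we can \emph{copy} a value $s$ from any axis to axis $j$ with at most two matchings, obtaining $\min\{s,L_j\}$. We say that a real number is \emph{stored} if it is written as $aL_3+r$, where $a$ is a known integer and $r<L_3$ is the value of a known mark on axis 3.

\begin{lemma}\label{arith}
Suppose that $L_1\ge L_2\ge L_3$, and consider marks of value at most $L_2+L_3$.
\begin{itemize}
\item[(i)] The value $s$ of such a mark can be stored with $O(1+s/L_3)$ matchings. Two stored numbers can be added, subtracted or compared with $O(1)$ matchings.
\item[(ii)] The ratio $s/L_3$ can be computed exactly with $O(\ln(2N)+L_2/L_3)$ matchings.
\item[(iii)] The ratios $s/L_3$ of $J$ such marks can be computed exactly with $O(N+J)$ matchings.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i). Copy $s$ to axis 3. If the copy is not the upper end of the axis, then $s<L_3$ and $s$ is stored. Otherwise \eqref{ops} gives a mark of value $s-L_3\le L_2$ on axis 2, and we repeat. To add numbers with remainders $r$ and $r'$, construct $L_3-r'$ and compare it with $r$ on axis 3. The new remainder is $r+r'$ if $r<L_3-r'$, and is $r-(L_3-r')$ with a carry otherwise. Negation replaces a nonzero remainder $r$ by $L_3-r$. Comparison needs only the integers and the positions of the marks.

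Part (ii). Copy $L_3$ to axis 2. The part of axis 2 below this mark consists of at most $N$ segments. Split their list into two consecutive halves, whose sizes differ by at most one, keep the half with the larger utility increment, and repeat. By (i), each round costs $O(1)$ matchings. After at most $\lceil\log_2N\rceil$ rounds one segment remains, and its stored increment $\ell$ satisfies $L_3/(2N)\le\ell\le L_3$.

Store $s$. Form $\ell,2\ell,4\ell,\dots$ until $s$ is exceeded, and subtract these numbers greedily from $s$. Since $s/\ell\le4NL_2/L_3$, this takes $O(\ln(4NL_2/L_3))$ operations. It gives $s=a\ell+r$ with a known integer $a$ and a mark of value $r<\ell$. Add $r$ to the lower end of the selected segment and copy the sum to axis 2. As $u$ is affine on the segment, the new mark lies at the fraction $r/\ell$ of its length. Thus $s/\ell$ is known. The same computation gives $L_3/\ell$.

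Part (iii). Let $\ell_i$ be the increment over the $i$th segment of axis 2. By \eqref{ops}, we obtain all values $\min\{\ell_i,L_3\}$ on axis 3 with $O(N)$ matchings. Let $\ell$ be the smallest. Adding $\ell$ to the lower end of each segment reveals $\ell/\ell_i$ as above. The value of every mark on axis 2 can now be read from its position, in units of $\ell$. Finally, $L_3$ and one of $s$ and $s-L_3$ can be placed on axis 2 with $O(1)$ matchings.
\end{proof}

Laying off a unit repeatedly is the classical construction of a standard sequence \cite{KLST}. With three axes, the unit can be doubled without leaving the indifference surface, which gives the logarithm in (ii).

\subsection{Choice of the anchor}

We shall use the anchor $b_{G_1}$, so that $L_j$ is the total weight of $G_j$. A suitable partition depends on the unobserved state. We therefore select it by a rule which a procedure can verify cheaply.

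Let $v\in\cV_{1/2}$, and put $\sigma_m:=W_1+\dots+W_m$ with $\sigma_0:=0$. Let $m_1$ and $m_2$ be the least indices with $\sigma_{m_1}\ge1/3$ and $\sigma_{m_2}\ge2/3$. Start with the distinct nonempty blocks among
\[
\{m:m<m_1\},\quad\{m_1\},\quad\{m:m_1<m<m_2\},\quad\{m_2\},\quad\{m:m>m_2\}.
\]
Merge the two lightest blocks until three remain, and call them $G_1,G_2,G_3$ in order of decreasing weight. Ties are broken by smallest attribute index. The \emph{label} of $v$ is $\lambda(v):=(m_1,m_2,G_1,G_2,G_3)$.

\begin{lemma}\label{label}
The label is well defined, and $L_1\le1/2$. If $v\in\cV_\omega$ with $1/3\le\omega\le1/2$, then $L_3\ge(1-2\omega)/2$. Whether $\lambda(v)$ equals a given tuple is decided by $O(1)$ additions, subtractions and comparisons of the numbers $\sigma_{m_1-1},\sigma_{m_1},\sigma_{m_2-1},\sigma_{m_2},1$, with $m_1,m_2$ taken from that tuple.
\end{lemma}

\begin{proof}
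The first, third and fifth blocks weigh at most $1/3$, and the other two weigh at most $\omega\le1/2$. If there were fewer than three blocks, they would be two singletons, contrary to $M\ge3$. The two lightest of five blocks weigh at most $2/5$ together, and the two lightest of four at most $1/2$. Hence $L_1\le1/2$.

If there is no merger, then $L_3\ge1-2\omega$. Otherwise let $\beta_1\le\dots\le\beta_4$ be the weights before the last merger, so that $\beta_4\le\max\{\omega,2/5\}$. Then $\beta_3\ge(1-\beta_4)/3\ge1/6$ and $\beta_1+\beta_2\ge1-2\beta_4\ge\min\{1-2\omega,1/5\}$. Both bounds are at least $(1-2\omega)/2$. The last assertion is immediate from the construction.
\end{proof}

Combining the two lemmas with Proposition~\ref{sim} gives our identification result.

\begin{proposition}\label{upper}
Let $P\sim_kQ$ be distributions on $\cV$.
\begin{itemize}
\item[(i)] If both are concentrated on $\cV_\omega$, where $1/3\le\omega<1/2$, and $k\ge C(\ln n+1/(1-2\omega))$, then for each $x\in X$ the distribution of $u(x;V)$ is the same under $P$ and $Q$.
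\item[(ii)] If $k\ge Cn$, then $P$ and $Q$ have the same restriction to $\cV_{1/2}$.
\end{itemize}
\end{proposition}

\begin{proof}
For each possible label $\lambda$ we define a procedure with anchor $z=b_{G_1}$. It compares $b_{G_2}$, $b_{G_3}$ and $b_{G_2\cup G_3}$ with $z$, and rejects unless $\max\{L_2,L_3\}\le L_1\le L_2+L_3$. It then copies $L_2$ and $L_3$ to axis 1, and rejects unless $L_2\ge L_3$. If these tests are passed, then $v\in\cV_{1/2}$ and Lemma~\ref{arith} applies to all marks, for any chain. For $x$ on the chain, let $s_j$ be the value of the mark $x_{G_j}$. Then
\begin{equation}\label{eval}
u(x;v)=\frac{L_1-s_1+s_2+s_3}{L_1+L_2+L_3}.
\end{equation}
So the utility of any given alternative can be computed exactly, either with $O(\ln n+1/L_3)$ or with $O(n)$ matchings. The procedure computes the four numbers $\sigma_m=u(b_{\{1,\dots,m\}})$ in Lemma~\ref{label}, and rejects unless $\lambda(v)=\lambda$.

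Part (i). Let the procedure also compute $u(x;v)$, using Lemma~\ref{arith}(ii) throughout, and let it reject if it would need more than $k-1$ matchings. By Lemma~\ref{label}, this does not happen when $v\in\cV_\omega$ and $\lambda(v)=\lambda$, provided $C$ is large enough. Hence, for bounded Borel $\phi$, the quantity $\phi(u(x;v))\,1\{\lambda(v)=\lambda\}$ is a Borel function of the answers on $\cV_\omega$. By Proposition~\ref{sim}, it has the same integral under $P$ and $Q$. Sum over $\lambda$.

Part (ii). For $w\in[0,1]^{Mn}$ define $x^1,\dots,x^n$ by $x^i_m=i-1+w_{m,i}$. The points $0,x^1,\one,x^2,2\one,\dots,x^n,b$ are the vertices of a $2n$-chain, and
\[
w^Tv=\sum_{i=1}^n\big[u(x^i;v)-u((i-1)\one;v)\big].
\]
By Lemma~\ref{arith}(iii) and \eqref{eval}, the procedure can verify the label and compute $w^Tv$ with $O(n)$ matchings. Summing over labels gives $\int_{\cV_{1/2}}(w^Tv)^j\,d(P-Q)=0$ for all $j\ge0$. This polynomial in $w$ vanishes on a cube, so its coefficients vanish. The two restrictions have bounded support and equal moments, and are therefore equal.
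\end{proof}

\section{Distributions with the same choice probabilities}\label{sec4}

\subsection{Construction of the perturbation}

Let $\Omega\subset\bR^{Mn}$ be open. A vector $d$ is \emph{invisible} to a menu $A$ on $\Omega$ if $u(\cdot;v)$ and $u(\cdot;v+td)$ have the same maximizers in $A$ whenever $v$ and $v+td$ belong to $\Omega$. We call $\Omega$ \emph{$k$-ambiguous} if there are finitely many vectors $d^1,\dots,d^r$ with $e^Td^j=1$ such that, for each menu of size at most $k$, one of them is invisible on $\Omega$.

Alternating sums over such vectors do not affect choice probabilities. Parity constructions of this kind are standard; see Halpern et al.\ \cite{HHT} for their use with voting profiles, and Lin \cite{Li} for a related perturbation of densities. The next lemma shows that, because of the normalization, they move the mean in every direction.

\begin{lemma}\label{perturb}
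Let $\Omega$ be $k$-ambiguous, where $k\le\infty$, and let $B\subset\Omega\cap\cV_\omega$ be a ball of the hyperplane $e^Tv=1$. Let $P$ be a distribution on $\cV_\omega$ which dominates a positive multiple of Lebesgue measure on $B$. Then $\{\bE_Q[V]:Q\in\cP_{k,\omega}(P)\}$ is a neighbourhood of $\bE_P[V]$ in this hyperplane.
\end{lemma}

\begin{proof}
Let $\bar v$ be the centre of $B$, and fix $g$ with $e^Tg=0$. Define one more vector $d^0$ by $\sum_{j=0}^r(d^j-\bar v)=g$. Then $e^Td^0=1$. Let $Y$ be uniform on the ball with centre $\bar v$ and half the radius of $B$. For $S\subset\{0,\dots,r\}$, let $\nu_S$ be the distribution of
\[
Y_S:=\frac{Y+h\sum_{j\in S}d^j}{1+h|S|}.
\]
Choose $h>0$ so small that all numerators lie in $\Omega$ and all $Y_S$ lie in $B$. The signed measure $\nu:=\sum_S(-1)^{|S|}\nu_S$ has total mass zero and a bounded density supported in $B$.

Consider a menu of size at most $k$, and let $d^j$ be invisible to it. Positive scaling does not affect choices, so $\nu_S$ and $\nu_{S\cup\{j\}}$ have the same choice probabilities on this menu. Their contributions to $\nu$ cancel for each $S\not\ni j$. Thus $P-\epsilon\nu\in\cP_{k,\omega}(P)$ for small $\epsilon>0$. On the other hand,
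\begin{align*}
\int v\,d\nu&=\sum_S\frac{(-1)^{|S|}h}{1+h|S|}\sum_{j\in S}(d^j-\bar v)
=-hg\sum_{i=0}^r\binom ri\frac{(-1)^i}{1+h+hi}\\
&=-hg\int_0^1t^h(1-t^h)^r\,dt .
\end{align*}
The last integral is positive. So the set of means contains $\bE_P[V]+\epsilon'g$ for some $\epsilon'>0$. This set is convex and $g$ is arbitrary, which proves the lemma.
\end{proof}

This has two consequences for decisions. The objective of \eqref{dupro} is strictly below the true mean utility at every $x\notin\{0,b\}$. Moreover, any two distinct alternatives with equal true mean utility are ranked strictly, and in opposite ways, by two members of the ambiguity set.

\subsection{Existence of invisible directions}

Near a given state, only menus of indifferent alternatives need to be examined.

\begin{lemma}\label{compact}
Let $k<\infty$ and $v^0\in\bR^{Mn}$. Suppose that for each menu $A$ of size at most $k$ on which $u(\cdot;v^0)$ is constant, there is $d$ with $e^Td=1$ such that $u(\cdot;d)$ is constant on a neighbourhood of $A$ in $X$. Then $v^0$ has a $k$-ambiguous neighbourhood.
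\end{lemma}

\begin{proof}
Represent menus by tuples $(y^1,\dots,y^k)\in X^k$, allowing repetitions. Fix a tuple, let $J$ be the set of indices maximizing $u(y^j;v^0)$, and take $d$ for the menu $\{y^j:j\in J\}$. For all nearby tuples and all $v$ near $v^0$, the maximizing indices belong to $J$, and $u(\cdot;d)$ takes a single value on the entries indexed by $J$. So $d$ is invisible to all nearby tuples on one neighbourhood of $v^0$. Cover the compact set $X^k$ by finitely many such sets of tuples, and intersect the corresponding neighbourhoods of $v^0$.
\end{proof}

We can now exhibit the four kinds of ambiguous sets behind our lower bounds.

\begin{proposition}\label{lower}
The following assertions hold.
\begin{itemize}
\item[(i)] The set $\{v>0\}$ is $2$-ambiguous.
\item[(ii)] The set $\Omega_*:=\{v>0:\sum_{i=2}^{n-1}v_{1,i}>\sum_{m\ge2}W_m(v)\}$ is $\infty$-ambiguous, with the vectors $e^{1,1}$ and $e^{1,n}$.
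\item[(iii)] Let $v^0\ge0$ and $e^Tv^0=1$. Suppose that $H$ attributes have positive weight and that all entries of $v^0$ are at most $\eta$. If $k^2(2H)^{(k+1)/2}\eta<1$, then $v^0$ has a $k$-ambiguous neighbourhood.
\item[(iv)] Let $1/3\le\omega\le1/2$ and $\kappa=1-2\omega$. Let $v^0$ have weights $(\omega,\omega,\kappa,0,\dots,0)$ and equal increments within each attribute. If $(k+1)(2/n+3\kappa)<1$, then $v^0$ has a $k$-ambiguous neighbourhood.
\end{itemize}
\end{proposition}

\begin{proof}
Part (i). For a menu $\{y,y'\}$ put $w=f(y)-f(y')$. If $w\ge0$ or $w\le0$, the maximizers are the same for all $v>0$. If some $w_{m,i}=0$, then $e^{m,i}$ is invisible. Otherwise, for each $m$, one of $y_m,y'_m$ is below $1$ and the other is above $n-1$. Hence $w_{m,2}=\operatorname{sign}(y_m-y'_m)$. Both signs occur, say at $m$ and $m'$, and $(e^{m,2}+e^{m',2})/2$ is invisible.

Part (ii). If the menu contains an alternative with $y_1>n-1$, then on $\Omega_*$ no alternative with $y_1<1$ is a maximizer. Since $u(\cdot;e^{1,1})=1$ on the remaining alternatives, $e^{1,1}$ is invisible. Otherwise $u(\cdot;e^{1,n})=0$ on the menu.

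Part (iii). We verify the hypothesis of Lemma~\ref{compact} for $A=\{y^1,\dots,y^k\}$. Consider the pieces $(m,i)$ of the $H$ attributes of positive weight. Let $T$ consist of those for which $[i-1,i]$ contains some $y^j_m$, and let $F$ consist of the others. Then $|T|\le2kH$. If $d$ is supported on $F$, then $u(\cdot;d)$ is constant near each $y^j$. Let $\varphi^j$ and $e_F$ be the restrictions of $f(y^j)$ and $e$ to $F$. It suffices to find $d\in\bR^F$ with $e_F^Td=1$ which is orthogonal to all $\varphi^j-\varphi^1$.

Suppose that there is none. Then
\begin{equation}\label{span}
e_F=\sum_{j\in J}\alpha_j(\varphi^j-\varphi^1),
\end{equation}
where $|J|\le k-1$ and the differences on the right are linearly independent. Within each attribute, $\varphi^j$ is a run of ones followed by a run of zeros, and so is $e_F$. Subtract from each coordinate the next coordinate in $F$ of the same attribute, if there is one. This invertible map sends $e_F$ and each $\varphi^j$ to a $0$--$1$ vector with at most $H$ ones. It turns \eqref{span} into a linear system for $\alpha$ whose columns and constant vector are integral, with norms at most $\sqrt{2H}$. Select $|J|$ independent rows. Cramer's rule and Hadamard's inequality give $|\alpha_j|\le(2H)^{(k-1)/2}$.

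The vector $w:=e-\sum_{j\in J}\alpha_j(f(y^j)-f(y^1))$ vanishes on $F$, and its entries are at most $k(2H)^{(k-1)/2}$. Since $u(\cdot;v^0)$ is constant on $A$ and $v^0$ is supported on $T\cup F$,
\[
1=w^Tv^0\le|T|\,\eta\,k(2H)^{(k-1)/2}\le k^2(2H)^{(k+1)/2}\eta<1,
\]
a contradiction.

Part (iv). We again use Lemma~\ref{compact}. If $u(\cdot;v^0)$ is constant on $A$, then there is $\theta$ with $\theta\le y_1+y_2\le\theta+3\kappa n$ for all $y\in A$. Some interval $(\alpha,\beta)\subset[0,n]$ of length at least $n/(k+1)>2+3\kappa n$ contains no first coordinate of a member of $A$. It contains a piece $[i-1,i]$. If all first coordinates lie on one side of it, take $d=e^{1,i}$.

Otherwise the alternatives with $y_1\le\alpha$ have $y_2\ge\theta-\alpha$, and those with $y_1\ge\beta$ have $y_2\le\theta+3\kappa n-\beta$. Both classes are nonempty, so the open interval between these two bounds lies in $[0,n]$. Its length exceeds $2$, so it contains a piece $[i'-1,i']$. For $d=(e^{1,i}+e^{2,i'})/2$ we have $u(\cdot;d)=1/2$ near $A$.
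\end{proof}

The failure of identification is not confined to contrived distributions. By (i) and Lemma~\ref{perturb}, pairwise comparisons determine no nonconstant linear function of the mean when $P$ has a continuous density. By (ii), the same holds for all menus together when the density is also positive on $\cV$. This includes the Dirichlet family used in the numerical tests of \cite{HZXZ}, unless the parametric form is assumed known.

\section{Quantification of the ambiguity left by choice data}\label{sec5}

\subsection{Weights at most one half}

Our main theorem gives the menu sizes required for the mean and for the distribution. We read $1/0$ as $\infty$.

\begin{theorem}\label{thm1}
For all $M\ge3$, $n\ge3$ and $1/3<\omega\le1/2$,
\[
c\min\Big\{n,\ \ln n+\frac1{1-2\omega}\Big\}\le\km\le C\min\Big\{n,\ \ln n+\frac1{1-2\omega}\Big\}
\]
and $\lfloor n/2\rfloor\le\kd\le Cn$. Moreover, $\km\ge3$.
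\end{theorem}

\begin{proof}
The upper bounds follow from Proposition~\ref{upper} and $\km\le\kd$.

Since $\omega>1/M$, the convex set $\cV_\omega$ has nonempty interior in the hyperplane $e^Tv=1$. Every neighbourhood of a point in its closure therefore contains a ball of this hyperplane lying in $\cV_\omega$. By Lemma~\ref{perturb}, $\km>k$ whenever such a point has a $k$-ambiguous neighbourhood. Proposition~\ref{lower}(i) gives $\km\ge3$. Apply part (iii) to the vector with entries $1/(3n)$ on three attributes and zero elsewhere, and apply part (iv). We obtain
\[
\km^2\,6^{(\km+1)/2}\ge3n,\qquad \km+1\ge\frac1{2/n+3(1-2\omega)}\ge\frac15\min\Big\{n,\frac1{1-2\omega}\Big\}.
\]
The first inequality gives $\km\ge c\ln n$. The two together give the stated lower bound.

For $\kd$, let $k+1\le n/2$ and put $d^j=e^{1,2j-1}-e^{1,2j}$ for $j=1,\dots,k+1$. A menu of size at most $k$ has no first coordinate in one of the intervals $(2j-2,2j)$, and then $u(\cdot;d^j)=0$ on the menu. Fix $v\in\cV_\omega$ and a small $h>0$. The points $v+h\sum_{j\in S}d^j$ are distinct and lie in $\cV_\omega$. The uniform distributions over those with $|S|$ even and those with $|S|$ odd are different, and they have the same choice probabilities on all such menus.
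\end{proof}

The theorem remains true for the concave utility functions also considered in \cite{HZXZ}. Indeed, both vectors $v^0$ above are limits of vectors in $\cV_\omega$ with strictly decreasing increments in each attribute, so the perturbations can be made within the concave class. For $1/M<\omega\le1/3$, Proposition~\ref{upper}(i) and Proposition~\ref{lower}(iii) with $H=\lceil1/\omega\rceil$ show that $\km$ is still of order $\ln n$, with a lower constant depending on $\omega$.

\subsection{A dominant attribute}

If one attribute outweighs all the others together, no indifference surface spans its whole range. The next theorem shows that identification then fails, but that the loss is only of second order in the excess weight.

\begin{theorem}\label{thm2}
For all $M\ge3$, $n\ge3$ and $1/2<\omega\le1$,
\[
\tfrac18(2\omega-1)^2\le\Gamma(\infty,\omega)\le4(2\omega-1)^2 .
\]
\end{theorem}

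\begin{proof}
Write $\delta=2\omega-1$ and $R=1-W_1$.

\emph{Lower bound.} Take $h>0$ with $(1+2h)(1-\delta)<1$. The set $\cV\cap\Omega_*$ contains vectors $v$ with $R$ arbitrarily close to $1/2$. When $R$ is close enough, the four vectors
\[
v_S=\frac{v+h\sum_{i\in S}e^{1,i}}{1+h|S|},\qquad S\subset\{1,n\},
\]
lie in $\cV_\omega$. Let $P$ and $Q$ be uniform on those with $|S|$ even and odd, respectively. By Proposition~\ref{lower}(ii), $P\sim_\infty Q$. At $x=(0,n,\dots,n)$ their mean utilities differ by
\[
\frac R2\Big(1-\frac2{1+h}+\frac1{1+2h}\Big)=\frac{Rh^2}{(1+h)(1+2h)} .
\]
Let $R\uparrow1/2$ and then $h\uparrow\delta/(2-2\delta)$. The difference tends to $\delta^2/(8-4\delta)\ge\delta^2/8$.

\emph{Upper bound.} Since $\Gamma\le1$, we may assume $\delta\le1/2$. Fix $x$ and distributions $P\sim_\infty Q$ on $\cV_\omega$. Call a function of $v$ \emph{revealed} if it has the same integral under $P$ and $Q$. We construct a revealed function within $2\delta^2$ of $u(x;v)$.

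Suppose that $W_1>1/2$, and put $\Delta=W_1-R=1-2R\in(0,\delta]$. For $0\le s\le\Delta$ let
\[
K(s):=\min\{(u_1(x_1)-s)^+,R\}+\sum_{m\ge2}u_m(x_m).
\]
Then $u(x)=K(\Delta)+\int_0^\Delta1\{u_1(x_1)>s\}\,ds$. Moreover, both $u(x)$ and $K(s)/(2R)$ lie in $[K(s),K(s)+\Delta]$, the latter because $0\le K(s)\le2R$. Define
\[
g_1(v):=\frac{K(\Delta)}{2R}+\frac1{2R}\int_0^\Delta\Big(1\{u_1(x_1)>s\}-\frac{K(s)}{2R}\Big)ds
\]
if $W_1>1/2$, and $g_1(v):=0$ otherwise. In the first case,
\begin{equation}\label{second}
|g_1(v)-u(x)|=\frac1{2R}\Big|\int_0^\Delta\Big(u(x)-\frac{K(s)}{2R}\Big)ds\Big|\le\frac{\Delta^2}{1-\Delta}\le2\delta^2 .
\end{equation}

We claim that $g_1$ is revealed. For $t\in(0,n]$, take the anchor $(t,0,\dots,0)$, the groups $\{1\},\{2\},\{3,\dots,M\}$ and a chain through $x$. One matching decides whether $u_1(t)>R$. If so, then $L_1>L_2+L_3=R$. We compare $L_2$ and $L_3$ on axis 1, and exchange the last two groups if necessary so that Lemma~\ref{arith} applies. By \eqref{ops} we find the position $t'$ on axis 1 of value $R$. It satisfies $u_1(t')=s$, where $s:=u_1(t)-R$.

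Now $u_1(x_1)>s$ if and only if $x_1>t'$. The first term of $K(s)$ is $R$ minus the value of the point of $[t',t]$ nearest to $x_1$. The slope $v_{1,\lceil t\rceil}$ is the value of the point $t''=\max\{t',\lceil t\rceil-1\}$ divided by $t-t''$. All these marks have value at most $R$. By Lemma~\ref{arith}(iii), $O(n)$ matchings compute $K(s)/(2R)$ and
\[
\psi_t(v):=1\{u_1(t)>R\}\Big(1\{u_1(x_1)>s\}-\frac{K(s)}{2R}\Big)\frac{v_{1,\lceil t\rceil}}{2R}.
\]
Proposition~\ref{sim} shows that each $\psi_t$ is revealed. Taking $t=n$ shows that the first term of $g_1$ is revealed. By the substitution $s=u_1(t)-R$, the second term equals $\int_0^n\psi_t(v)\,dt$. The integrand is bounded since $R\ge1/4$, and Fubini's theorem proves the claim.

Define $g_m$ in the same way for each attribute $m$. By Proposition~\ref{upper}(ii), the function $u(x;v)1\{v\in\cV_{1/2}\}+\sum_mg_m(v)$ is revealed. At most one weight exceeds $1/2$, so by \eqref{second} this function is within $2\delta^2$ of $u(x;v)$. The two mean utilities therefore differ by at most $4\delta^2$.
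\end{proof}

\subsection{General random utility functions}

Finally, let $U(x)=\sum_mU_m(x_m)$ be a normalized random utility function on a fixed box, where the $U_m$ are only assumed to be continuous and strictly increasing. We regard $U$ as a random element of the space of continuous functions. Define $\Gamma^*(k,\omega)$ like $\Gamma(k,\omega)$, with the supremum taken over all such random functions whose weights are at most $\omega$.

\begin{theorem}\label{thm3}
Let $M\ge3$ and $1/3<\omega<1/2$. Then $\Gamma^*(k,\omega)>0$ for every finite $k$, and
\[
\Gamma^*(k,\omega)\le2^{-ck}\qquad\text{for } k\ge C/(1-2\omega).
\]
\end{theorem}

\begin{proof}
The class contains the piecewise linear functions for every $n$, so positivity follows from Theorem~\ref{thm1}.

Proposition~\ref{sim}, Lemma~\ref{arith}(i) and Lemma~\ref{label} do not use linearity, and they hold with any path from $0$ to $b$ in place of a chain. For each label $\lambda$, run the initial tests in the proof of Proposition~\ref{upper}. The alternatives $b_{\{1,\dots,m\}}$ lie on one path. Their utilities are given by the numerator of \eqref{eval}, and the denominator is $1$. Hence we can store the five numbers in Lemma~\ref{label} and decide whether $U$ has label $\lambda$ with $O(1/L_3)$ matchings.

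Next, using a path through $x$, store $U(x)$ and $1$, and double each of them $j$ times. This gives the integers
\[
a=\lfloor2^jU(x)/L_3\rfloor,\qquad a'=\lfloor2^j/L_3\rfloor\ge3\cdot2^j,
\]
which satisfy $|a/a'-U(x)|\le1/a'$. When the label is correct, the procedure needs $O(j+1/(1-2\omega))$ matchings, and we let it reject if it would need more. Let it return $a/a'$ on acceptance and $0$ on rejection. The sum of the outputs over all labels is within $2^{-j}/3$ of $U(x)$. By Proposition~\ref{sim}, its mean is determined by menus of size $O(j+1/(1-2\omega))$. So $\Gamma^*(k,\omega)\le2^{-j}$ for menus of this size, which gives the bound.
\end{proof}

In particular, the same upper bound holds for $\Gamma(k,\omega)$, uniformly in the number of breakpoints.

\section{Conclusions}\label{sec6}

Choices among sure alternatives identify the DUPRO objective for all distributions on $\cV_\omega$ exactly when $\omega\le1/2$. With weights bounded away from one half, the necessary menu size grows logarithmically in the number of breakpoints, although recovering the distribution requires menus of linear size. Pairwise comparisons, which suffice for a deterministic DM or when lotteries can be offered, do not suffice here.

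Two questions remain open. Our lower bounds for small menus show that $\Gamma^*(k,\omega)$ is positive, but they do not match the exponential upper bound in Theorem~\ref{thm3}. Also, our results concern exact choice probabilities on all menus of a given size. They do not say how many observed choices are needed to reach a prescribed accuracy.

\end{document}
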